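# The Approximation Error of Gaussian Variational Autoencoders With Fixed Decoder Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given data that the decoder of a variational autoencoder (VAE) can generate exactly, we ask how close the evidence lower bound can come to the true log-likelihood when the encoder must be Gaussian. The networks are unrestricted, but the decoder variance is fixed. The question goes back to Doersch (2016).

We show that over all signals with total signal-to-noise ratio at most $S$, the worst-case error is $\frac12\log(1+S)+O(1)$ nats, in every latent dimension. One latent variable attains the upper bound. The lower bound holds even with full covariance matrices and a learned prior. We also determine, up to an additive constant, the optimal loss of a VAE with few latent variables on isotropic Gaussian data. There the error is logarithmic in the dimension, while that of probabilistic PCA is linear.

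## 1. Introduction

The problem already appears in a small example.

### 1.1. Motivation

*Can a variational autoencoder fit data generated by its own decoder?* Picture an image with $n$ pixels. A few random pixels are lit, and Gaussian noise is added to all of them. A flexible decoder can produce exactly this distribution, even from one latent variable.

Training, however, maximizes the evidence lower bound (ELBO) [9], which also charges for the distance between the posterior and a Gaussian. Many decoders generate the same distribution, especially if the latent dimension is large. One may hope that one of them has nearly Gaussian posteriors.

Doersch [6, §2.4.1] asked whether such a decoder always exists. He gave a positive answer in dimension one as the decoder variance tends to zero, and left open the size of the error in more practical settings. We treat the case of fixed variance. The image model above turns out to be a worst case.

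### 1.2. The General Problem

Rescale so that the decoder variance is $1$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. A VAE consists of a prior $P$ on $\mathbb R^m$, a Borel decoder $f:\mathbb R^m\to\mathbb R^n$, and a Borel encoder $x\mapsto q_x$ with values in the probability measures on $\mathbb R^m$. Its model density is $p(x)=\int\varphi(x-f(z))\,P(dz)$, and
$$\mathrm{ELBO}(x;q)=\int\log\varphi(x-f(z))\,q(dz)-\mathrm{KL}(q\|P)\le\log p(x).$$

Let $X$ have density $\rho$, let $Z\sim q_X$, and put $F=f(Z)$. The *error* of the VAE is
$$\mathcal E=\mathbb E[\log\rho(X)-\mathrm{ELBO}(X;q_X)]=\mathrm{KL}(\mathbb P\|\mathbb M),$$
where $\mathbb P=\rho(x)\,dx\,q_x(dz)$ and $\mathbb M=P(dz)\,\varphi(x-f(z))\,dx$. The chain rule gives
$$\mathcal E=\mathrm{KL}(\rho\|p)+\mathbb E\,\mathrm{KL}(q_X\|\mathbb M_{Z|X}),\qquad \mathcal E\ge\mathbb E\,\mathrm{KL}\big(\mathbb P_{X|Z}\,\|\,\mathcal N(F,\mathrm{Id})\big).\tag{1}$$

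> **Problem (Approximation Error).** How small can $\mathcal E$ be when every $q_x$ is Gaussian?

### 1.3. Rate-Distortion Interpretation

Up to an additive constant, the negative ELBO is distortion plus rate:
$$\mathcal L=\mathbb E\big[\tfrac12|X-F|^2+\mathrm{KL}(q_X\|P)\big].$$
Suppose $X=Y+N$, where $N$ is standard Gaussian and independent of $Y$. Then $X$ has differential entropy $I(X;Y)+\frac n2\log(2\pi e)$, so
$$\mathcal E=\mathcal L-\tfrac n2-I(X;Y).\tag{2}$$
An unrestricted encoder can make this vanish. Thus $\mathcal E$ is also the excess of the VAE's loss over Shannon's rate-distortion bound.

### 1.4. Hypotheses

To isolate the effect of the encoder, we assume the following, except in §§3.1–3.2 and Theorem 3.4.

**(H.1)** $X=Y+N$ as above, where $Y\sim\nu$ and $S:=\mathbb E|Y-\mathbb EY|^2<\infty$.

Write $\bar y(x)=\mathbb E[Y\mid X=x]$ and $M=\mathbb E|Y-\bar y(X)|^2$. Comparison with the estimators $X$ and $\mathbb EY$ gives $M\le\min(n,S)$.

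We consider two classes of VAE.

**(H.2)** *Standard:* $P=\mathcal N(0,\mathrm{Id})$, and each $q_x$ is Gaussian with diagonal covariance.

**(H.2′)** *General Gaussian:* $P$ is arbitrary, and each $q_x$ is any Gaussian measure, possibly degenerate.

Let $A_m(\nu)$ be the infimum of $\mathcal E$ under (H.2). Let $A_*(\nu)$ be the infimum under (H.2′), taken over all $m$ as well. Unused latent coordinates cost nothing, so
$$0\le A_*(\nu)\le A_m(\nu)\le A_1(\nu).$$
Throughout, $C$ denotes a universal constant that may change between lines.

### 1.5. Discussion of Main Results

The first result shows that one latent variable always gives a small error.

**Theorem 3.3.** *Under (H.1), $A_1(\nu)\le\log\big(\sqrt M+\log(e+S)\big)+C$.*

The second shows that no Gaussian VAE does better on the example of §1.1.

**Theorem 5.3.** *Let $\nu=\mathrm{Bernoulli}(\varepsilon)^{\otimes n}$ with $n^{-1/4}\le\varepsilon\le\frac12$. Then*
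$$A_*(\nu)\ge\tfrac12\log(n\varepsilon)-C-C\frac{\log n}{\log^2(1/\varepsilon)}.$$

So at fixed variance the answer to Doersch's question is no. Taking $n=\lfloor S^{4/3}\rfloor$ and $\varepsilon=n^{-1/4}$ for large $S$, we obtain the worst-case error.

**Corollary 1.1 (Worst-Case Error).** *For every $S\ge0$ and $m\ge1$,*
$$\Big|\sup_\nu A_m(\nu)-\tfrac12\log(1+S)\Big|\le C,$$
*where the supremum is over all $n$ and all $\nu$ of total variance at most $S$. The same holds for $A_*$.*

The lower bound has two ingredients.

1. Six samples from an unknown Gaussian can be recombined into a whole sphere of exact samples. Their decodings cannot all carry fresh information about $X$. For sparse signals, this forces independent decodings of the same input to overlap heavily.
2. Heavy overlap makes the ELBO steep, relative to $\log\rho$, as a function of $x$. A steep function stays near a given level only on a set of small model probability.

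### 1.6. Example Applications

#### 1.6.1. Nonlinear VAEs vs. PCA

The optimal linear VAE is probabilistic PCA [13]. For $\nu=\mathcal N(0,\mathrm{Id}_n)$ and $m\le n$, its error is $\frac{1-\log2}{2}(n-m)$. Theorem 5.4 shows that the nonlinear optimum is $\frac12\log n+O(1)$ for all $1\le m\le n/\log^2n$. Within this range, all latent variables after the first together improve the optimal ELBO by only $O(1)$.

#### 1.6.2. Estimating Rate-Distortion Functions

VAEs are used to bound rate-distortion curves from above [2, 8, 20]. For arbitrary data with finite second moment, Theorem 3.4 bounds the slack caused by a Gaussian encoder. Theorem 5.3 shows that some slack can remain however large the networks are.

### 1.7. Relationships with Existing Work

#### 1.7.1. Vanishing Variance and Exact Tightness

Dai and Wipf [5] extended Doersch's result to higher dimensions. They let the decoder variance tend to zero and take the latent dimension at least as large as that of the data. Reizinger et al. [16] also study the small-variance limit, and Cremer et al. [4] measure the gap experimentally.

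The closest negative result is due to Shekhovtsov, Schlesinger and Flach [17]. They show that an exponential-family VAE with an exactly tight ELBO must have a generalized linear form. This identifies an obstruction, but does not determine the size of the infimum over decoders and latent dimensions. We know of no earlier matching bounds for that infimum.

#### 1.7.2. Low-Dimensional Generators

When the exact likelihood replaces the ELBO, flexible decoders approximate arbitrary Gaussian mixtures [14], even with one latent variable [11]. Section 3 chooses the image of the decoder first and its parametrization second. Kobayashi, Hayase and Kim [10] proposed this separation for Wasserstein GANs. Encoding a vector by a position on a curve is classical in analog source-channel coding; see [1].

#### 1.7.3. Coding and Gaussian Analysis

Logarithmic redundancy with coefficient $\frac12$ is known for lossy coding of finite memoryless sources [21] and for channel simulation [18]. Those lower bounds do not apply to VAEs, which pay a relative entropy rather than a code length. Indeed, a VAE with $m=n$ has zero error on Gaussian data.

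Lemma 3.1 adapts the Poisson functional representation of Li and El Gamal [12]. The idea of coding the level of the likelihood ratio separately appears in [18]. The recombination in §5.1 is related to Gaussian cloning [3]. Eldan and Lee [7] used perturbation along a gradient to prove anti-concentration, and §4 uses a simple form of that idea.

## 2. Preliminaries

### 2.1. Standard Facts

We write $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ and use the following facts.

- **(F1)** $\int\psi\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^\psi dP$, and $\int|\log\frac{dQ}{dP}|\,dQ\le\mathrm{KL}(Q\|P)+1$.
- **(F2)** (Gaussian Poincaré inequality.) $\operatorname{Var}\psi(N)\le\mathbb E|\nabla\psi(N)|^2$ for smooth $\psi$.
- **(F3)** (Talagrand [19].) $W_2^2(Q,\mathcal N(y,\mathrm{Id}))\le2\,\mathrm{KL}(Q\|\mathcal N(y,\mathrm{Id}))$. In particular, the right side bounds the squared distance from $y$ to the mean of $Q$.
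- **(F4)** (Hypercontractivity [15].) Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $r\,\mathrm{Id}$. If $\Pr(\xi\in A)=\mu$, then $\Pr(\xi\in A,\ \xi'\in A)\le\mu^{2/(1+|r|)}$.

Under (H.1), put $a=\log(\rho/\varphi)$, so that $a(x)=\log\int e^{\langle x,y\rangle-|y|^2/2}\nu(dy)$. Differentiating gives
$$\nabla a(x)=\bar y(x),\qquad\nabla^2a(x)=\operatorname{Cov}(Y\mid X=x).\tag{3}$$

### 2.2. Two Reductions

Call an encoder *tuned* if its ELBO is finite everywhere and
$$\mathrm{ELBO}(x';q_{x'})\ge\mathrm{ELBO}(x';q_x)-1\qquad\text{for all }x,x'.$$

**Lemma 2.1 (Tuning).** *In either class, the encoder of a VAE with finite error can be replaced by a tuned one, increasing $\mathcal E$ by at most $1$.*

*Proof.* For admissible $q$, let $c_q=\frac12\int|f|^2dq+\mathrm{KL}(q\|P)$. If $c_q<\infty$, then
$$\mathrm{ELBO}(x;q)=\log\varphi(x)+\Big\langle x,\int f\,dq\Big\rangle-c_q,\tag{4}$$
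and otherwise the ELBO is $-\infty$. The pairs $(\int f\,dq,c_q)\in\mathbb R^{n+1}$ have a countable dense subset. Hence one countable family of $q$'s gives the supremum of the ELBO at every $x$. This supremum is at most $\log p(x)$. Let $q_x$ be the first member of the family that comes within $1$ of it. ∎

**Lemma 2.2 (Coupling).** *Suppose that $n\ge3$, that $Y$ has i.i.d. coordinates with $\mathbb EY_1^4\le3$, and that $\mathcal E\le\log n$. Put $v=\mathbb E|Y|^2$ and $\omega=\sqrt{n\log n}$. On an extended probability space,*
$$X=F+N'+\Delta,\qquad\mathbb E|\Delta|^2\le2\log n,$$
*with $N'$ standard Gaussian and independent of $Z$. Moreover,*
$$\mathbb E\big||F|^2-v\big|+\mathbb E|\langle X,F\rangle-v|\le C\omega.$$

*Proof.* The decomposition follows from (1) and (F3), applied conditionally on $Z$. It gives $\|F\|_2\le C\sqrt n$. Both $|X|^2-n-v$ and $|F+N'|^2-n-|F|^2$ then have $L^1$ norm at most $C\sqrt n$. Also
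$$\mathbb E\big||X|^2-|F+N'|^2\big|\le\|\Delta\|_2\big(\|X\|_2+\|F+N'\|_2\big)\le C\omega.$$
This proves the estimate for $|F|^2$. The other follows from $\langle X,F\rangle-|F|^2=\langle N',F\rangle+\langle\Delta,F\rangle$. ∎

## 3. Upper Bounds With One Latent Variable

Our decoder traces a countable family of segments. We first choose the segments and then place them on the latent line.

### 3.1. Choosing the Image

**Lemma 3.1 (Codebook).** *Let $(X,W)$ be Euclidean random vectors. Suppose that, given $X=x$, the vector $W$ has density $e^{\iota(x,\cdot)}$ with respect to a probability measure $\pi$, and that $\mathbb E|\iota(X,W)|<\infty$. Let $c(x,w)\ge0$ and $\beta(w)$ be Borel, and put*
$$\alpha=1+\mathbb E|\iota(X,W)-\beta(W)|<\infty.$$
*Then there is a countably valued Borel map $w(\cdot)$ whose Shannon entropy satisfies*
$$H(w(X))+\mathbb E\,c(X,w(X))\le\mathbb E[c(X,W)+\iota(X,W)]+\log\alpha+3.$$

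*Proof.* Let $(W_k,T_k)$ be a Poisson process of intensity $\pi(dw)\,e^t dt$, independent of $X$. For fixed $x$, the points $(W_k,T_k-\iota(x,W_k))$ with $\iota>-\infty$ form a Poisson process of intensity $e^{\iota(x,w)}\pi(dw)\,e^tdt$.

Let $K(x)$ minimize $T_k-\iota(x,W_k)$. Then $(X,W_{K(X)})$ has the law of $(X,W)$. The minimum value $\zeta$ is the logarithm of a standard exponential variable, so $\mathbb E\zeta\le0$ and $\mathbb E|\zeta|\le2$.

Give point $k$ the weight
$$\tilde p_k=e^{-T_k}\,\frac1{2\alpha}\,e^{-|T_k-\beta(W_k)|/\alpha}.$$
Integrating against the intensity gives $\mathbb E\sum_k\tilde p_k=1$. For each realization of the process, Gibbs' inequality gives
$$H(K(X))\le\mathbb E_X\log(1/\tilde p_{K(X)})+\log\textstyle\sum_k\tilde p_k.$$
By Jensen's inequality, the average of the right side is at most
$$\mathbb E\iota+\mathbb E\zeta+\log(2\alpha)+\frac{\alpha+1}{\alpha}\le\mathbb E\iota+\log\alpha+3.$$
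Choose a realization for which entropy plus cost is at most its average, and set $w(x)=W_{K(x)}$. ∎

### 3.2. Parametrizing the Image

A codeword $w=(y,u)$ will represent the segment $\{y+tu:|t|\le\ell\}$. A Gaussian sample can leave the latent interval assigned to its codeword, so we extend each segment by a buffer.

For $\ell\ge0$ and $b\ge1$, let $\kappa=C_0(\ell+b)^2e^{-b^2/2}$, where $C_0$ is a sufficiently large universal constant. Define
$$r(x,y,u)=|y|^2+|u|^2+|\langle x,y\rangle|+|\langle x,u\rangle|,$$
$$c(x,y,u)=\tfrac12\min_{|t|\le\ell}|x-y-tu|^2+\tfrac12|u|^2+\kappa\,r(x,y,u).\tag{5}$$

**Lemma 3.2 (Placement).** *Suppose $\mathbb E\langle X,v\rangle^2\le\lambda|v|^2$ for all $v$. For every countably valued Borel map $w(\cdot)$, there is a standard VAE with $m=1$ and*
$$\mathcal L\le H(w(X))+\mathbb E\,c(X,w(X))+\log(\ell+b)+\kappa\lambda+C.$$

*Proof.* List the values $(y_k,u_k)$ so that their probabilities $p_k>0$ are nonincreasing. Let $K=K(X)$ be the index of $w(X)$, and let $\tau(X)$ attain the minimum in (5).

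Choose disjoint intervals $I_k=[o_k,o_k+p_k)$ successively, with $o_k$ uniform among the admissible points of $[0,3]$. The inadmissible points have measure at most $\sum_{j<k}(p_j+p_k)\le2$. So $o_k$ has conditional density at most $1$, and $o_j-o_k$ has density at most $1$ whenever $j\ne k$.

Put $s_k=p_k/(2(\ell+b))$. Define $f$ on $I_k$ by
$$f(o_k+p_k/2+s_kt)=y_k+tu_k,$$
and let $f=0$ elsewhere. The encoder is $Z=o_K+p_K/2+s_K(\tau+\xi)$, with $\xi\sim\mathcal N(0,1)$. Its mean lies in $[0,4]$ and $s_K\le1$, so
$$\mathbb E\,\mathrm{KL}(q_X\|P)\le\mathbb E\log(1/s_K)+8\le H(w(X))+\log(\ell+b)+C.$$

The intended output is $\hat y=y_K+(\tau+\xi)u_K$. Averaging $\frac12|X-\hat y|^2$ over $\xi$ gives the first two terms of (5). If $Z\in I_K$, then $F=\hat y$. Otherwise $|\xi|\ge b$, and
$$\tfrac12|X-F|^2-\tfrac12|X-\hat y|^2\le|\langle X,\hat y\rangle|+\big(\tfrac12|F|^2+|\langle X,F\rangle|\big).$$
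The first term on the right contributes at most
$$e^{-b^2/2}\,\mathbb E\big[|\langle X,y_K\rangle|+(\ell+1)|\langle X,u_K\rangle|\big].$$

For the second term, fix $X$ and $\xi$. For $j\ne K$, the probability over placements that $Z\in I_j$ is at most $p_j$. The average contribution is therefore at most
$$e^{-b^2/2}\sum_jp_j\,\mathbb E_X\sup_{I_j}\big(\tfrac12|f|^2+|\langle X,f\rangle|\big)\le C(\ell+b)^2e^{-b^2/2}\big(\lambda+\mathbb E[|y_K|^2+|u_K|^2]\big).$$
Here we used $\mathbb E|\langle X,v\rangle|\le\frac12(\lambda+|v|^2)$. The two contributions total at most $\kappa(\lambda+\mathbb E\,r(X,w(X)))$. Choose a placement that does at least as well as the average. ∎

### 3.3. The Upper Bounds

**Theorem 3.3.** *Under (H.1), $A_1(\nu)\le\log\big(\sqrt M+\log(e+S)\big)+C$.*

*Proof.* Translate so that $\mathbb EY=0$. Take
$$\lambda=1+S,\qquad\ell=(1+M)^{1/4},\qquad b^2=8\log(e+S).$$
Note that $\ell^4\le2n$. Let $T$ be uniform on $[-\ell,\ell]$ and let $G$ be standard Gaussian, independent of each other and of $(Y,N)$. Set
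$$U=\frac{TN}{n}+\frac G{\sqrt n},\qquad W=(Y,U),\qquad\pi=\nu\otimes\mathcal N(0,\mathrm{Id}/n).$$
The log-density of $W$ given $X$ is $\iota=\iota_0+\iota_1$. Here $\iota_0=\log[\varphi(X-Y)/\rho(X)]$, and $\iota_1$ is the log-density of $U$ given $N$ with respect to $\mathcal N(0,\mathrm{Id}/n)$.

*Cost.* We have $\mathbb E|U|^2\le2$ and $\mathbb E|\langle N,U\rangle|\le\ell+1$. Hence $\mathbb E\,r(X,W)\le C(1+S)$ and $\kappa(\lambda+\mathbb Er)\le C$. Also
$$\mathbb E|N-TU|^2=n-\mathbb ET^2+\mathbb ET^4/n.$$
Taking $t=T$ in (5) gives
$$\mathbb E\,c(X,W)+\kappa\lambda\le\tfrac n2-\tfrac12\mathbb ET^2+C.\tag{6}$$

*Rate.* We have $\mathbb E\iota_0=I(X;Y)$. Given $(N,T)$, the relative entropy of $U$ with respect to $\mathcal N(0,\mathrm{Id}/n)$ is $T^2|N|^2/(2n)$. The chain rule therefore gives
$$\mathbb E\iota_1=\tfrac12\mathbb ET^2-I(T;U\mid N).$$
The statistic $\langle N,U\rangle$ estimates $T$ with mean squared error $1+2\,\mathbb ET^2/n\le2$. Since Gaussians maximize entropy at a given variance,
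$$I(T;U\mid N)=I(T;U,N)\ge\log(2\ell)-\tfrac12\log(4\pi e).$$
Thus
$$\mathbb E\iota\le I(X;Y)+\tfrac12\mathbb ET^2-\log\ell+C.\tag{7}$$

*Spread.* Take $\beta(y,u)=\mathbb E[\iota_0\mid Y=y]$. By (3), the gradient of $\iota_0$ with respect to $N$, at fixed $Y$, is $Y-\bar y(X)$. So (F2) gives $\mathbb E|\iota_0-\beta|\le\sqrt M$. By (F1), $\mathbb E|\iota_1|\le\ell^2/2+1$. Hence $\alpha\le4\ell^2$.

Now combine Lemmas 3.1 and 3.2 with (2), (6) and (7). The terms $\frac12\mathbb ET^2$ cancel, and
$$\mathcal E\le-\log\ell+\log\ell^2+\log(\ell+b)+C\le\log(\ell^2+b^2)+C.$$
This is the stated bound. ∎

The same lemmas apply to data outside the model class.

**Theorem 3.4 (Arbitrary Data).** *Let $\mathbb E|X|^2<\infty$, and let $p_0=\nu*\varphi$ be any Gaussian mixture. Given $X$, draw $Y$ from the posterior $Q_X(dy)=\varphi(X-y)\nu(dy)/p_0(X)$. Put $R=\mathbb E\,\mathrm{KL}(Q_X\|\nu)$ and $\Sigma=\mathbb E|X|^2+\mathbb E|Y|^2$. Then some standard VAE with $m=1$ satisfies*
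$$\mathbb E\,\mathrm{ELBO}(X;q_X)\ge\mathbb E\log p_0(X)-\log(1+R)-\tfrac12\log\log(e+\Sigma)-C.$$

*Proof.* We have
$$-\mathbb E\log p_0(X)=\tfrac n2\log2\pi+\tfrac12\mathbb E|X-Y|^2+R.$$
The left side is finite because $-\log p_0$ grows at most quadratically. So $R$ and $\Sigma$ are finite. Apply Lemmas 3.1 and 3.2 with $W=(Y,0)$, $\pi=\nu\otimes\delta_0$, $\ell=0$, $\beta=0$, $\lambda=\Sigma$ and $b^2=8\log(e+\Sigma)$. Then $\kappa(\lambda+\mathbb Er)\le C$, and (F1) gives $\alpha\le R+2$. ∎

Some dependence on $\log\log S$ is necessary in Theorem 3.3, even when $M\le n=1$.

**Counterexample 3.5 (Two Distant Clusters).** *For $\nu=\frac12(\delta_{-\theta}+\delta_\theta)$ with $\theta\ge3$, we have $A_m(\nu)\ge\frac19\log\log\theta-C$ for every $m$.*

*Proof.* By (2), $\mathcal L\le K:=\mathcal E+2$. The half-lines $\{x\ge\theta\}$ and $\{x\le-\theta\}$ each have probability at least $\frac14$. Each therefore contains a point whose conditional loss is at most $4K$.

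Let $q,q'$ be the encoder distributions at these points. Then $q(f\le0)$ and $q'(f>0)$ are at most $8K/\theta^2$, so $\int\sqrt{qq'}\le2\sqrt{8K}/\theta$.

The relative entropy bound shows that the means and standard deviations of $q$ satisfy $\sum_j[\mu_j^2+(s_j-1)^2]\le8K$ and $s_j\ge e^{-4K-1/2}$. The same holds for $q'$. Hence
$$-\log\int\sqrt{qq'}=\sum_j\left[\frac{(\mu_j-\mu_j')^2}{4(s_j^2+s_j'^2)}+\frac12\log\Big(1+\frac{(s_j-s_j')^2}{2s_js_j'}\Big)\right]\le8Ke^{8K+1}.$$
The two estimates give $\log\theta\le Ce^{9K}$. ∎

## 4. The Slope of the ELBO

Let $\bar F(x)=\int f\,dq_x$ be the mean reconstruction of $x$. By (3) and (4), the gradient of $\mathrm{ELBO}(\cdot\,;q_x)-\log\rho$ at $x$ is $\bar F(x)-\bar y(x)$. The next proposition turns a large value of this gradient into a lower bound on the error. It does not require the encoder to be Gaussian.

**Proposition 4.1 (Steepness Forces Error).** *Assume (H.1) and $\operatorname{Cov}(Y\mid X=x)\preceq\mathrm{Id}$ for all $x$. Consider a VAE with finite error and a tuned encoder. Let $\mathbf e(z)$ be a Borel field of unit or zero vectors, and let $L\ge0$. Define*
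$$D(x,z)=\langle\mathbf e(z),\bar F(x)-\bar y(x)\rangle,\qquad\Gamma=\big(L-\log\max(D,1)\big)_+.$$
*Then $\mathcal E\ge L-4\,\mathbb E\Gamma(X,Z)-C$.*

*Proof.* Let $g(x)=\log\rho(x)-\mathrm{ELBO}(x;q_x)$ and $h=\log(d\mathbb P/d\mathbb M)$. Then $g(X)=\mathbb E[h\mid X]$ and $\mathcal E=\mathbb Eg(X)$. Tuning and (4) give
$$g(x')\le g(x)+1+a(x')-a(x)-\langle x'-x,\bar F(x)\rangle.$$
By (3), it follows that
$$g(x+s\,\mathbf e(z))\le g(x)+\tfrac32-sD(x,z)\qquad(0\le s\le1).\tag{8}$$

For integers $j\ge0$, let $E_j=\{x:j<L-g(x)\le j+1\}$. Fix $z$ with $\mathbf e(z)\neq0$, a number $d>0$, and a line parallel to $\mathbf e(z)$. Consider the points of this line that lie in $E_j$ and satisfy $D\ge d$. By (8), two such points at distance at most $1$ are in fact at distance at most $3/d$. They therefore occupy length at most $3/d$ in every unit interval.

Under $\mathbb M$, given $z$ and the line, the position on the line is Gaussian with variance $1$. Summing over unit intervals gives
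$$\mathbb M(x\in E_j,\ D\ge d)\le C/d.$$
Consequently $\mathbb M(x\in E_j,\ \Gamma\le w)\le Ce^{w-L}$ for all $w\ge0$, the case $w\ge L$ being trivial. Summing over integer values of $w$ yields
$$\int_{\{x\in E_j\}}e^{L-2\Gamma}\,d\mathbb M\le C.$$

Put $\psi=L-2\Gamma-\frac12(L-g)$. Summing over $j$ gives $\int_{\{g<L\}}e^\psi\,d\mathbb M\le C$. Since $t\le e^t$,
$$\mathbb E\big[(\psi-h)\mathbf 1_{\{g(X)<L\}}\big]\le\int_{\{g<L\}}e^\psi\,d\mathbb M\le C.$$
The event depends only on $X$, so we may replace $h$ by $g(X)$ on the left. This gives $\frac12\mathbb E(L-g(X))_+\le C+2\,\mathbb E\Gamma$. Finally, $\mathcal E\ge L-\mathbb E(L-g(X))_+$. ∎

## 5. Lower Bounds

### 5.1. Sparse Signals

Let $\nu=\mathrm{Bernoulli}(\varepsilon)^{\otimes n}$ with $n^{-1/4}\le\varepsilon\le\frac12$. Put
$$k=n\varepsilon,\qquad\omega=\sqrt{n\log n},\qquad\delta=\sqrt{\omega/k}.$$
In the next two lemmas, $n$ exceeds a universal constant and the VAE satisfies (H.2′) with $\mathcal E\le\log n$. In particular, $k^{-1/2}\le\delta\le\varepsilon^{1/3}$.

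Round the decoder by setting $B_i(z)=\mathbf 1_{\{f_i(z)>1/2\}}$. Write $B=B(Z)$ and $\bar B(x)=\int B\,dq_x$.

**Lemma 5.1 (The Decoder Is Nearly Binary).** *We have*
$$\|F-B\|_2\le C\delta\sqrt k,\qquad\mathbb E\big||B|^2-k\big|+\mathbb E|\langle X,B\rangle-k|\le C\delta k,\qquad I(X;Z)\le k.$$

*Proof.* Let $\chi(t)=t^2-t+\sin(\pi t)/\pi$. This function vanishes at $0$ and $1$ and is symmetric about $\frac12$. For $t\le0$ we have $\chi(t)\ge t^2$. For $0\le t\le\frac12$ we have $\chi(t)\ge t^2-\pi^2t^3/6\ge t^2/6$. Hence
$$|F-B|^2\le6\sum_i\chi(F_i).$$

Now $\chi(t)=\mathbb E\,\tilde\chi(t+N_1)$, where $\tilde\chi(t)=t^2-1-t+e^{\pi^2/2}\sin(\pi t)/\pi$. In particular $\mathbb E\tilde\chi(X_i)=0$. Also $|\tilde\chi(s)-\tilde\chi(t)|\le|s-t|(C+|s|+|t|)$. The coupling of Lemma 2.2 gives
$$\mathbb E\sum_i\chi(F_i)=\mathbb E\sum_i\big[\tilde\chi(X_i-\Delta_i)-\tilde\chi(X_i)\big]\le C\sqrt n\,\|\Delta\|_2\le C\omega.$$
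Since $\omega=\delta^2k$, this proves the first estimate.

By Lemma 2.2, $\mathbb E||F|^2-k|\le C\delta^2k$. Hence $\|F\|_2$ and $\|B\|_2$ are at most $C\sqrt k$, and Cauchy–Schwarz gives $\mathbb E||B|^2-k|\le C\delta k$. Each term on the right of
$$\langle X,B\rangle-|B|^2=\langle F-B,B\rangle+\langle N',B\rangle+\langle\Delta,B\rangle$$
has $L^1$ norm at most $C\delta k$. This proves the second estimate.

Finally, $\mathbb Ea(X)=\mathrm{KL}(\rho\|\varphi)\ge0$. By (1) and Lemma 2.2,
$$I(X;Z)\le\mathcal E+\mathbb E\big[\langle X,F\rangle-\tfrac12|F|^2-a(X)\big]\le\log n+\tfrac k2+C\omega\le k.\qquad∎$$

Two independent samples from the true posterior share only $O(\varepsilon k)$ lit pixels on average. A Gaussian encoder is forced to produce a much larger overlap when $\varepsilon$ is small. This is the only step of the proof that uses the Gaussian form of $q_x$.

**Lemma 5.2 (Forced Overlap).** *For $0<\tau\le\frac12$,*
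$$\mathbb P\big(\langle B,\bar B(X)\rangle\le\tau k\big)\le C\Big(\delta+\frac1{\log^2(1/\tau)}\Big).$$

*Proof.* Let $\mathcal A=\{(x,z):\langle B(z),\bar B(x)\rangle\le\tau k\}$ and $\eta=\mathbb P(\mathcal A)$.

**Step 1: A sphere of samples.** Given $X$, draw $Z_1,\dots,Z_6$ independently from $q_X$. Consider the four-dimensional sphere
$$\mathbb S=\Big\{u\in\mathbb R^6:\sum_lu_l=1,\ \sum_lu_l^2=1\Big\},$$
and set $Z_u=\sum_lu_lZ_l$ for $u\in\mathbb S$. Given $X$, each $Z_u$ has law $q_X$. Moreover, $Z_u$ and $Z_{u'}$ are images, under the same affine map, of standard Gaussian vectors with cross-covariance $\langle u,u'\rangle\,\mathrm{Id}$.

For independent uniform $u,u'\in\mathbb S$, we have $r:=\langle u,u'\rangle=\frac16+\frac56\cos\vartheta$, where $\vartheta$ has density proportional to $\sin^3\vartheta$. Thus $\Pr(1-|r|\le t)\le Ct^2$. Since $\frac2{1+|r|}\ge1+\frac{1-|r|}2$, it follows that
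$$\mathbb E_r\,\mu^{2/(1+|r|)}\le\mu\min\Big(1,\frac C{\log^2(1/\mu)}\Big)\qquad(0\le\mu\le1).\tag{9}$$

Take $J=\lfloor k\rfloor$ uniform points $u^1,\dots,u^J\in\mathbb S$, independent of each other and of everything else. Define
$$V=\frac1J\sum_{j=1}^JB(Z_{u^j})\,\mathbf 1_{\mathcal A}(X,Z_{u^j}).$$

**Step 2: $V$ carries little information.** The vector $V$ is determined by the six samples, the points $u^j$, and $J$ indicator bits. By conditional independence and Lemma 5.1,
$$I(X;V)\le6I(X;Z)+J\log2\le7k.$$
Hoeffding's lemma gives $\log\mathbb Ee^{\langle X-\varepsilon\mathbf 1,v\rangle}\le\frac58|v|^2$ for every $v$. Applying (F1) conditionally on $V$, we get
$$t\,\mathbb E\langle X-\varepsilon\mathbf 1,V\rangle\le7k+\tfrac58t^2\,\mathbb E|V|^2\qquad(t>0).$$
On the other hand, Lemma 5.1 gives
$$\mathbb E\langle X-\varepsilon\mathbf 1,V\rangle=\mathbb E\big[\mathbf 1_{\mathcal A}\,(\langle X,B\rangle-\varepsilon|B|^2)\big]\ge(\tfrac\eta2-C\delta)k.$$
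Optimizing over $t$ yields
$$\eta\le C\delta+C\sqrt{\mathbb E|V|^2/k}.\tag{10}$$

**Step 3: $V$ is short.** Let $\mu_i(x)=q_x\{z:B_i(z)=1,\ (x,z)\in\mathcal A\}$. Then $\mu_i\le\bar B_i$, so
$$\mathbb E\sum_i\mu_i(X)\le(\eta+C\delta)k,\qquad\mathbb E\sum_i\mu_i(X)^2\le\mathbb E\big[\mathbf 1_{\mathcal A}\langle B,\bar B(X)\rangle\big]\le\eta\tau k.$$

Expand $\mathbb E|V|^2$ over pairs $j,j'$. The diagonal terms total at most $\mathbb E|B|^2/J\le C$. For the other terms, apply (F4) conditionally on $X$ and the $u^j$, and then use (9).

A coordinate with $\mu_i\le\sqrt\tau$ contributes at most $C\mu_i/\log^2(1/\tau)$. Any other coordinate contributes at most $\mu_i\le\mu_i^2/\sqrt\tau$. Since $\sqrt\tau\le C/\log^2(1/\tau)$, we obtain
$$\mathbb E|V|^2\le C+\frac{C(\eta+\delta)k}{\log^2(1/\tau)}.$$
Substituting in (10) gives $\eta+\delta\le C\delta+C\sqrt{\eta+\delta}/\log(1/\tau)$, which implies the lemma. ∎

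**Theorem 5.3.** *Let $\nu=\mathrm{Bernoulli}(\varepsilon)^{\otimes n}$ with $n^{-1/4}\le\varepsilon\le\frac12$. Then*
$$A_*(\nu)\ge\tfrac12\log(n\varepsilon)-C-C\frac{\log n}{\log^2(1/\varepsilon)}.$$

*Proof.* By Lemma 2.1 we may assume that the encoder is tuned. We may also assume that $n$ is large and $\mathcal E\le\log n$, since otherwise the bound is immediate. The posterior of $Y$ is a product of Bernoulli laws, so its covariance is at most $\frac14\mathrm{Id}$.

Apply Proposition 4.1 with $L=\frac12\log k$ and $\mathbf e=B/|B|$, taking $\mathbf e=0$ if $B=0$. Then
$$|B|\,D=\langle B,\bar B(X)\rangle+\langle B,\bar F(X)-\bar B(X)-\bar y(X)\rangle.$$
Bayes' formula gives $\bar y_i(x)\le2\varepsilon e^{x_i}$, so $\|\bar y(X)\|_2\le C\sqrt{\varepsilon k}$. By Lemma 5.1 and Jensen's inequality, the last inner product has $L^1$ norm at most $Ck(\delta+\sqrt\varepsilon)\le Ck\varepsilon^{1/3}$. Also $\mathbb P(|B|>2\sqrt k)\le C\delta$. Lemma 5.2 and Markov's inequality now give
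$$\mathbb P\big(D<\tfrac14\tau\sqrt k\big)\le C\Big(\frac1{\log^2(1/\tau)}+\frac{\varepsilon^{1/3}}\tau\Big)\qquad(0<\tau\le\tfrac12).$$

Taking $\tau=4e^{-w}$, we obtain
$$\mathbb P(\Gamma>w)\le C\big(w^{-2}+\varepsilon^{1/3}e^w\big)$$
for $w\ge3$, and hence for all $w>0$ after enlarging $C$. Let $w_0=\frac16\log(1/\varepsilon)$. The integral of $\mathbb P(\Gamma>w)$ over $[0,w_0]$ is at most $C$, and $\mathbb P(\Gamma>w_0)\le C/\log^2(1/\varepsilon)$. Since $\Gamma\le L$,
$$\mathbb E\Gamma\le C+CL/\log^2(1/\varepsilon).$$
Proposition 4.1 gives the result. ∎

### 5.2. Gaussian Signals

For Gaussian data, the overlap is forced instead by the small latent dimension.

**Theorem 5.4.** *Let $n\ge3$ and $\nu=\mathcal N(0,\mathrm{Id}_n)$. Then $|A_m(\nu)-\frac12\log n|\le C$ for $1\le m\le n/\log^2n$, whereas $A_m(\nu)=0$ for $m\ge n$.*

*Proof.* For $m\ge n$, use $f(z)=(z_1,\dots,z_n)$ and its exact posterior. The upper bound for small $m$ is Theorem 3.3. For the lower bound, we may again assume that the encoder is tuned and that $\mathcal E\le\log n$.

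Let $Z,Z'$ be conditionally independent samples from $q_X$, and let $s_j(X)$ be the coordinate standard deviations of $q_X$. We have $|\log s|\le1+\frac12(s^2-1)-\log s$ for all $s>0$. By (2),
$$\sum_j\mathbb E|\log s_j|\le m+\mathcal L\le Cn.$$
Put $\alpha=n/m$, and consider the probability density $\gamma(t)=(4\alpha|t|)^{-1}e^{-|\log|t||/\alpha}$ on $\mathbb R$. The variational upper bound on mutual information gives
$$I(X;Z'\mid Z)\le\mathbb E\log\frac{q_X(Z')}{\prod_j\gamma(Z_j'-Z_j)}.$$
Given $X$, the variable $Z_j'-Z_j$ has law $\mathcal N(0,2s_j^2)$. The terms $\mathbb E\log s_j$ from the numerator and denominator therefore cancel, leaving
$$I(X;Z'\mid Z)\le m\log\alpha+Cm+\frac1\alpha\sum_j\mathbb E|\log s_j|\le\frac{Cn}{\log n}.$$

By (F3), the chain rule and (1),
$$\mathbb E\big|\mathbb E[X\mid Z,Z']-f(Z)\big|^2\le2\mathcal E+2I(X;Z'\mid Z).$$
By symmetry the same bound holds for $f(Z')$. Hence
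$$\mathbb E|F-\bar F(X)|^2=\tfrac12\mathbb E|f(Z)-f(Z')|^2\le Cn/\log n.$$
Together with Lemma 2.2, this shows that outside an event of probability $C/\log n$,
$$\big||F|^2-n\big|\le\tfrac n8,\qquad|\langle X,F\rangle-n|\le\tfrac n4,\qquad|F-\bar F(X)|\le\tfrac{\sqrt n}8.$$

Here $\bar y(x)=x/2$, and the posterior covariance is $\frac12\mathrm{Id}$. Apply Proposition 4.1 with $\mathbf e=F/|F|$ and $L=\frac12\log n$. When the three inequalities hold,
$$D\ge\frac{|F|^2-\frac12\langle X,F\rangle}{|F|}-|F-\bar F(X)|\ge\frac{\sqrt n}{10}.$$
So $\mathbb E\Gamma\le\log10+CL/\log n\le C$, which gives the lower bound. ∎

## 6. Conclusion

At fixed decoder variance, a flexible decoder cannot in general compensate for a Gaussian encoder. The worst-case error is $\frac12\log(1+S)+O(1)$ nats. Extra latent variables, full covariances and a learned prior change this worst case by at most a constant.

These results concern expressive power. The lower bounds apply to networks of any size, but the upper bounds use Borel maps and do not control network size or training time. For data outside the model class, Theorem 3.4 has coefficient $1$ in front of the logarithm, and we have not shown that $\frac12$ suffices. For Gaussian data, the range $n/\log^2n<m<n$ remains open.
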